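\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{Out-of-sample performance and optimal selection of large portfolios under arbitrary rules and constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct one estimate of the mean vector and one of the covariance matrix from which the out-of-sample return and variance of \emph{every} portfolio rule can be read, when the number of assets is comparable to the sample size. The rule may be nonlinear, discontinuous, or optimized against these very estimates. Consequently, plug-in optimization is asymptotically optimal among all rules under any constraints and costs, including long-only and cardinality constraints, and the value it reports is the value it realizes. Returns are Gaussian with known temporal correlation. The market may be aligned in any way with finitely many known vectors, and its remaining orientation is uniformly random. The covariance estimate is the nonlinear shrinkage matrix, corrected on the span of the linear shrinkage portfolios. Without this correction both conclusions fail. The main tool is a determinantal risk formula that holds simultaneously for all approximate sample eigenvectors, in the bulk, at the edges and at outliers.
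\end{abstract}

\section{Introduction}

\subsection{Background and research motivations}

A mean-variance optimizer \cite{M52} that is given estimated moments favors the directions in which they are most wrong \cite{Mi89}. Its portfolio is therefore suboptimal, and it also looks better than it is. Rubio, Mestre and Palomar \cite{RMP} quantified this optimism for portfolios built from weighted samples and linear shrinkage, in the regime where dimension and sample size grow together. They showed that an observable factor converts in-sample variance into out-of-sample variance, and used it to calibrate the shrinkage. Related corrections exist for other regularized portfolios \cite{MCW}, for convex penalized regression \cite{B23} and for ensembles \cite{BDKPT}.

Each of these corrections belongs to a particular construction. In practice, a risk model is estimated once and handed to optimizers with short-sale restrictions \cite{JM03}, position limits, integer lots and trading costs, which are often tuned on the same data. This leads to two questions. Can the correction of \cite{RMP} be placed in the inputs, so that it is right for whatever is done with them? If so, can any other use of the data produce a better constrained portfolio?

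The natural candidate is nonlinear shrinkage \cite{LP11,LW17,BBP17}, which replaces each sample eigenvalue by the true variance along its eigenvector. That variance is understood for individual eigenvectors under regularity conditions \cite{DLY,LinPan}, and optimal shrinkers are known in spiked models \cite{DGJ}. However, these matrices ignore how the budget vector and the mean are aligned with the covariance, and they need not yield optimal portfolios \cite{BC}. A second line of work fits the shrinkage function to the task, through mixtures of ridge portfolios \cite{KMPT} or optimal spectral filters in regression \cite{LMS,LGH,SKD}. It compares spectral rules with one another, and a constrained portfolio is not a spectral rule. Finally, Bayesian theory recommends predictive moments \cite{KB76}. It does not say what these are when the spectrum is unknown, or whether realized risk concentrates around its prediction.

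\subsection{Contributions and structure of the work}

We answer both questions for the doubly-correlated Gaussian model of \cite{RMP}. Theorem \ref{th1} shows that nonlinear shrinkage can misprice a data-dependent portfolio only through its component in the span of the linear shrinkage portfolios. On that span, a bilinear form of the estimator of \cite{RMP} is correct. Joining the two gives a pair $(\hat\mu,\hat\Sigma)$ that prices every rule correctly, and even any $e^{o(M)}$ rules at once, where $M$ is the number of assets (Theorem \ref{th2}). Plug-in optimization is then optimal under arbitrary constraints (Theorem \ref{th3}). We know of no earlier risk formula or optimality theorem of this scope in the proportional regime.

The main technical step is Proposition \ref{prop}, an operator-norm version of the formulas of \cite{LP11} that needs no regularity of the spectrum. It is proved by comparing two Wishart laws with different sample sizes. Studying all approximate eigenvectors through a first-moment count is an idea used for random regular graphs in \cite{BSz}.

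Section II gives the model, and Section III the results. Section IV works out a long-only example, and Section V concludes. All proofs are in the appendices.

\section{Data model and problem formulation}

\subsection{Returns and serial dependence}

We observe $N$ returns on $M$ assets,\footnote{\textbf{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb C^+$ is the open upper half-plane. Limits of random variables are in probability, and ``w.h.p.'' means with probability tending to one. Constants $C$ do not depend on $M$. We write $\Omega=\Sigma^{-1}$, and $P_I$ for the spectral projector of $S$ on a set $I$.}
\[
Y=\mu\mathbf 1_N^\top+\Sigma^{1/2}ZT^{1/2},
\]
where $Z$ has independent standard Gaussian entries and $T\succ0$ is known. This includes independent returns, a known volatility path, and the scalar VARMA models of \cite{RMP}. As in that paper, we use coordinates in which the shrinkage target is the identity. Put $n=N-1$, $N_\mu=\mathbf 1_N^\top T^{-1}\mathbf 1_N$, and
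\[
\bar y=\frac{YT^{-1}\mathbf 1_N}{N_\mu},\qquad
S=\frac1n(Y-\bar y\mathbf 1_N^\top)T^{-1}(Y-\bar y\mathbf 1_N^\top)^\top .
\]
These statistics are sufficient and independent. We have $\bar y\sim\mathcal N(\mu,\Sigma/N_\mu)$, and $nS$ is Wishart with $n$ degrees of freedom and covariance $\Sigma$.

\subsection{Known directions and unknown orientation}

The investor knows an $M\times q$ matrix $V_0$ with orthonormal columns. Its range may contain the budget vector, a prior mean and factor exposures. Let $V=[V_0,\bar y]$.

In one fixed market, a ``rule'' could simply return the true optimum, so a statement about all rules must exclude such knowledge. Let $\mathcal G$ be the group of orthogonal matrices fixing $V_0$. We take
\begin{equation}\label{orbit}
(\mu,\Sigma)=(O\mu_\circ,\,O\Sigma_\circ O^\top),\qquad O\text{ Haar distributed on }\mathcal G,
\end{equation}
with $O$ independent of $Z$ and $(\mu_\circ,\Sigma_\circ)$ deterministic. The rotation preserves the spectrum and the entire alignment among $\mu$, $\Sigma$ and $V_0$. Competing rules may know $(\mu_\circ,\Sigma_\circ)$. Our estimators do not.

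\subsection{Rules and their performance}

A \emph{rule} is any measurable $\mathbb R^M$-valued function $w$ of $Y$ and an independent random seed. Its realized return and variance are $w^\top\mu$ and $w^\top\Sigma w$. A \emph{shortlist} is a family of $e^{o(M)}$ rules. A random vector is \emph{eligible} if it always equals some member of a shortlist. The choice of the member may depend on anything, including the true $(\mu,\Sigma)$. Eligibility is preserved under sums and under multiplication by matrices computed from the data.

\section{Main results: Out-of-sample analysis and optimal selection}

We make the following assumptions, for some constant $K$.
\begin{description}
\item[\textbf{(As1)}] $M/n\to c\in(0,\infty)\setminus\{1\}$, $K^{-1}\le N_\mu/N\le K$, and $q$ is fixed.
\item[\textbf{(As2)}] The eigenvalues of $\Sigma_\circ$ lie in $[K^{-1},K]$, their empirical law converges to $H$, and $\|\mu_\circ\|\le K$.
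\end{description}
For $z\in\mathbb C^+$, let $\zeta(z)$ be the unique solution in $\mathbb C^+$ of the Mar\v cenko--Pastur equation
\[
z=\zeta+c\int\frac{\lambda\zeta}{\zeta-\lambda}\,dH(\lambda).
\]
The limiting eigenvalue law $\rho$ of $S$ has Stieltjes transform $m$, where $cm(z)=-1/\zeta(z)+(1-c)/z$. The function $\zeta$ extends continuously to the real axis. The \emph{bulk} $\mathcal B=\{x>0:\im\zeta(x)>0\}$ is the set where $\rho$ has positive density \cite{SC95}.
\begin{description}
\item[\textbf{(As3)}] $\mathcal B$ is a finite union of intervals, and all but at most $K$ eigenvalues of $\Sigma_\circ$ lie in the support of $H$.
\end{description}
The first condition in (As3) holds, for example, when $H$ is a finite mixture of atoms and of densities bounded away from zero on intervals. The exceptional eigenvalues may be subcritical, critical or supercritical, and may be aligned with $V_0$ and $\mu$.

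\subsection{Asymptotic performance analysis of arbitrary rules}

The shrinkage functions of \cite{LP11} are, for $x>0$,
\[
d(x)=\frac{|\zeta(x)|^2}{x},\qquad \omega(x)=\frac{1-c-2cx\re m(x)}{x}.
\]
If $c>1$, we also set $d(0)=-\zeta(0)/(c-1)$. Put $\Delta=\Sigma-d(S)$. Our first result holds for each fixed orientation.

\begin{proposition}[Approximate eigenvectors]\label{prop}
Assume (As1) and (As2). Fix distinct $x_1,x_2>0$ and $\epsilon>0$. There is $\eta>0$ such that w.h.p. all unit vectors $u_1,u_2$ with $\|(S-x_j)u_j\|\le\eta$ satisfy
\[
|u_j^\top\Sigma u_j-d(x_j)|\le\epsilon,\qquad
|u_j^\top\Omega u_j-\omega(x_j)|\le\epsilon,\qquad
|u_1^\top\Sigma u_2|\le\epsilon .
\]
The first two bounds hold for each $u_j$ whether or not the other vector exists.
\end{proposition}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The norm of $\Delta$ does not tend to zero in general. The next theorem identifies the only part of it that a rule can find.

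\begin{theorem}[Unexploitable errors]\label{th1}
Assume (\ref{orbit}) and (As1)--(As3). Let $u,w$ be eligible vectors of bounded norm. If
\begin{equation}\label{weak}
V^\top f(S)u\to0\quad\text{for every continuous }f,
\end{equation}
then $u^\top\Delta w\to0$ and $u^\top\mu\to0$.
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsection{Consistent estimation and optimal constrained portfolios}

Let $L=\lceil\log M\rceil$. Let $D$ have the eigenvectors of $S$, with each eigenvalue $x>0$ replaced by
\[
\frac1{x\,|\hat m(x+i/L)|^2},\qquad \hat m(z)=\frac1n\tr(S-z)^{-1}+\frac{M-n}{nz}.
\]
If $M>n$, the zero eigenvalues are replaced by $[(M/n-1)\,n^{-1}\sum_{x_j>0}x_j^{-1}]^{-1}$, the sum being over the positive eigenvalues of $S$. Thus $D$ is a nonlinear shrinkage matrix of the usual kind.

For $l=1,\dots,L$, put $\alpha_l=1+1/l$, $Q_l=(S+\alpha_l)^{-1}$ and $\theta_l=1-n^{-1}\tr SQ_l$. Collect the linear shrinkage portfolios in
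\[
F=[Q_1V,\dots,Q_LV],\qquad \tilde F=[Q_1V/\theta_1,\dots,Q_LV/\theta_L],
\]
and let $G=(F^\top F+L^{-1}I)^{-1}F^\top$. Let $b$ have the entry $(n/N_\mu)(\theta_l^{-1}-1)$ in the position of the column $Q_l\bar y$, and zeros elsewhere. The estimators are
\begin{equation}\label{est}
\hat\Sigma=D+G^\top\big(\tilde F^\top S\tilde F-F^\top DF\big)G,\qquad
\hat\mu=G^\top(F^\top\bar y-b).
\end{equation}
The diagonal entries of $\tilde F^\top S\tilde F$ are the variance estimates of \cite[Theorem 2]{RMP} for unit weights. Cross terms of this kind are used for ensembles in \cite{BDKPT} and, in leave-one-out form, in \cite{KMPT}.

\begin{theorem}[One risk model for all rules]\label{th2}
Assume (\ref{orbit}) and (As1)--(As3). For every shortlist $\mathcal W$ of nonzero portfolios,
\[
\max_{w\in\mathcal W}\left|\frac{w^\top\hat\Sigma w}{w^\top\Sigma w}-1\right|\to0,\qquad
\max_{w\in\mathcal W}\frac{|w^\top(\hat\mu-\mu)|}{\sqrt{w^\top\Sigma w}}\to0 .
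\]
Moreover, $\hat\Sigma\succ0$ w.h.p., $\|\hat\Sigma-\E[\Sigma|Y]\|\to0$ and $\|\hat\mu-\E[\mu|Y]\|\to0$.
\end{theorem}

Now let $\mathcal C$ be any nonempty set of portfolios in a ball of fixed radius, and let $h$ be any cost function on $\mathcal C$. Both may depend on $Y$. For a fixed continuous function $\psi$, define
\[
U(w)=\psi(w^\top\mu,w^\top\Sigma w)-h(w),\qquad
\hat U(w)=\psi(w^\top\hat\mu,w^\top\hat\Sigma w)-h(w).
\]

\begin{theorem}[Optimal selection]\label{th3}
Under the same assumptions, let $\hat w\in\mathcal C$ be a rule with $\hat U(\hat w)\ge\sup_{\mathcal C}\hat U-o_P(1)$. Then every eligible $w\in\mathcal C$ satisfies
\[
U(w)\le U(\hat w)+o_P(1),\qquad\text{and}\qquad U(\hat w)=\hat U(\hat w)+o_P(1).
\]
If the objective is the Sharpe ratio or minus the logarithm of the variance, $\mathcal C$ may be any set of nonzero portfolios.
\end{theorem}
\begin{IEEEproof}See Appendix D for both theorems.\end{IEEEproof}

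\begin{remark}
The competitors include all choices of sample weights, resampled and robust portfolios, and trained predictors. Even choosing the best of $e^{o(M)}$ such rules with knowledge of the true moments does not help. Some limit on their number is necessary: validity on a $1/4$-net of the sphere, which needs at most $9^M$ points, would force $\|\hat\Sigma-\Sigma\|\to0$.
\end{remark}

\begin{remark}
The estimators (\ref{est}) are equivariant under $\mathcal G$. For rules with $w(OY)=Ow(Y)$, the errors in Theorem \ref{th2} have the same law for every orientation, so that theorem holds in each fixed market. For other rules, such as long-only ones, the results hold for all but a vanishing fraction of orientations.
\end{remark}

\begin{remark}
Theorem \ref{th2} determines $\hat\Sigma$ up to $o_P(1)$ in spectral norm. To see this, apply it to a leading eigenvector of the difference between two candidates.
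\end{remark}

\section{An analytical illustration}

We show that the correction in (\ref{est}) is needed for both pricing and selection. Let $\mu=0$, $V_0=s=\mathbf 1_M/\sqrt M$, and
\[
\Sigma=I+\gamma vv^\top,\qquad \|v\|=1,\quad v^\top s=a\in(0,1),\quad 0<\gamma<\sqrt c .
\]
We minimize variance subject to $w\ge0$ and $s^\top w=1$.

The factor $v$ produces no outlying sample eigenvalue \cite{BaS06}. Since $d=1$ on the support of $\rho$, we have $\|D-I\|\to0$. Optimizing with $D$ therefore returns $s+o_P(1)$. It reports variance $1$ and realizes $1+\gamma a^2$.

Let $e$ be the normalized component of $Ss$ orthogonal to $s$. The vector $Ss-\Sigma s$ has squared norm tending to $c(1+\gamma a^2)$ and is asymptotically orthogonal to $s$ and $v$. Hence
\[
v^\top e\to a_1=\frac{\gamma a(1-a^2)}{\sqrt{\gamma^2a^2(1-a^2)+c(1+\gamma a^2)}}>0 .
\]
By (\ref{orbit}), $e$ is uniform on the unit sphere of $s^\perp$. Given $e$, the remaining component of $v$ is isotropic. The long-only rule $w_i\propto(1-\beta\sqrt M e_i)_+$ thus has limiting variance
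\[
\E\phi^2+\gamma\,(a+a_1\E[\xi\phi])^2,\qquad
\phi=\frac{(1-\beta\xi)_+}{\E(1-\beta\xi)_+},\quad \xi\sim\mathcal N(0,1).
\]
At $\beta=0$ this equals $1+\gamma a^2$ and has derivative $-2\gamma aa_1<0$. Nonlinear shrinkage is therefore strictly suboptimal. By Theorem \ref{th3}, optimizing with $\hat\Sigma$ does at least as well as every such rule, and it reports its variance correctly.

\section{Conclusions}

Nonlinear shrinkage and the risk correction of \cite{RMP} describe complementary subspaces. Together they give inputs that no portfolio rule can overfit, and ordinary optimization with these inputs is optimal under any constraints.

The results require Gaussian returns, known $T$, and a covariance comparable to the shrinkage target. They do not exclude gains from structure that (\ref{orbit}) averages out, such as sparsity. We give no convergence rate and report no simulations. The choices of $L$ and $\alpha_l$ were made for the proof and have not been tuned for finite samples.

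\appendices

\section{Technical preliminaries}

Statements about a fixed market below hold along every deterministic sequence satisfying the assumptions. We may therefore apply them conditionally on $(O,\bar y)$.

\subsection{Regularity of the fixed point}

For $|t|\le1/2$, let $\zeta_t(z)\in\mathbb C^+$ solve
\[
z=\Phi_t(\zeta):=(1+t)\zeta+c\int\frac{\lambda\zeta}{\zeta-\lambda}\,dH(\lambda).
\]
This is the equation for $(1+t)n$ observations whose outer products are summed and divided by $n$. The following argument is a variant of one in \cite{Bi97}.

\begin{lemma}\label{holder}
For $z,z'$ in a bounded subset of $\mathbb C^+$,
\[
|z|/C\le|\zeta_t(z)|\le C,\qquad |\zeta_t(z)-\zeta_{t'}(z')|^3\le C(|z-z'|+|t-t'|).
\]
The constant depends on $H$ only through $K$, and is locally uniform in $c$.
\end{lemma}
\begin{IEEEproof}
The first two bounds follow by inspecting the equation for $|\zeta|\le1/(2K)$ and for $|\zeta|\ge2K$. Suppose $t\ge t'$. Write $\zeta=\zeta_t(z)$, $\zeta'=\zeta_{t'}(z')$, $g=\lambda/(\zeta-\lambda)$ and $g'=\lambda/(\zeta'-\lambda)$. Taking imaginary parts in the equations shows that $c\int|g|^2dH$ and $c\int|g'|^2dH$ are at most $1+t$. Moreover,
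\[
z-z'-(t-t')\zeta'=(\zeta-\zeta')\Big(1+t-c\int gg'\,dH\Big).
\]
The real part of the last factor is at least
$\frac c2\int|g-\bar g'|^2dH\ge|\zeta-\bar\zeta'|^2/C\ge|\zeta-\zeta'|^2/C$.
\end{IEEEproof}

\subsection{Known convergence results and their consequences}

Let $\zeta^{(M)}$ be defined like $\zeta$, using $M/n$ and the empirical law of $\Sigma$. By \cite[Theorem 1.1]{HLNV}, there is a polynomial $p$ such that, for deterministic unit vectors $a,a'$ and $z\in\mathbb C^+$,
\begin{equation}\label{iso}
\E\Big|a^\top\Big[(S-z)^{-1}-\frac{\zeta^{(M)}(z)}z\big(\Sigma-\zeta^{(M)}(z)\big)^{-1}\Big]a'\Big|^2\le\frac{p(|z|,1/\im z)}n .
\end{equation}
This holds for any limiting ratio $M/n$. We have $\zeta^{(M)}\to\zeta$ pointwise, and hence uniformly on bounded sets by Lemma \ref{holder}.

The function $\zeta/(z(\lambda-\zeta))$ is the Stieltjes transform of a probability measure $\pi_\lambda$. On $\mathcal B$, its density is $\lambda\im\zeta(x)/(\pi x|\lambda-\zeta(x)|^2)$. Resolvent functions span a dense subspace of $C_0(\mathbb R)$, so (\ref{iso}) gives, for $f\in C_0(\mathbb R)$,
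\begin{equation}\label{isof}
a^\top f(S)a'-a^\top\tilde f(\Sigma)a'\to0,\qquad \tilde f(\lambda)=\int f\,d\pi_\lambda .
\end{equation}
The corresponding statement for normalized traces follows by averaging.

The usual bounds on Gaussian singular values put the nonzero eigenvalues of $S$ w.h.p. in a fixed interval $[x_-,x_+]\subset(0,\infty)$. Also, $C^{-1}I\preceq V^\top V\preceq CI$ w.h.p., because $\bar y$ contains noise of norm of order one. We use four consequences.

\emph{(P1) Bulk intervals.} For each finite union $J$ of compact intervals in $\mathcal B$, there is $\tau>0$ such that every fixed interval $I\subset J$ of positive length satisfies w.h.p.
\[
\operatorname{rank}P_I-q-1\ge\tau n|I|,\qquad \tau|I|\le\lambda_{\min}(V^\top P_IV)\le\|V^\top P_IV\|\le|I|/\tau .
\]
Indeed, the densities of $\pi_\lambda$ are bounded above and below near $J$, uniformly in $\lambda\in[K^{-1},K]$.

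\emph{(P2) Kernel.} If $c>1$, put $\kappa=-\zeta(0)>0$. Then $\pi_\lambda(\{0\})=\kappa/(\lambda+\kappa)$, so $\lambda_{\min}(V^\top P_{\{0\}}V)\ge1/C$ w.h.p. Since $\Phi_0(-\kappa)=0$, we also get $\tr(P_{\{0\}}\Sigma)/(M-n)\to d(0)$.

\emph{(P3) Exceptional points.} Every subsequence has a further subsequence with the following property. There is a finite set $\mathcal E\subset(0,\infty)$, containing $\partial\mathcal B$ and disjoint from $\mathcal B$, such that for each $r>0$ w.h.p. every nonzero eigenvalue of $S$ lies in $\mathcal B$ or within $r$ of $\mathcal E$.

To prove this, first move the exceptional eigenvalues of $\Sigma$ into $\operatorname{supp}H$. By \cite{SC95}, the complement of $\operatorname{supp}\rho$ in $(0,\infty)$ consists of the positive values $\Phi_0(\zeta)$ at real $\zeta\notin\operatorname{supp}H$ with $\Phi_0'(\zeta)>0$. A compact interval in this complement therefore stays away from the supports of the finite-$M$ deterministic laws. By \cite[Theorem 1.1]{BS98}, such an interval contains no sample eigenvalue w.h.p.

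Restoring the exceptional eigenvalues changes the $n\times n$ Gram matrix by rank at most $K$. By interlacing, each of the finitely many gaps receives at most $K$ eigenvalues away from its ends. Finally, by Gaussian concentration, all ordered singular values are uniformly close to their means. Choose a subsequence along which the sets of these means converge in Hausdorff distance.

\emph{(P4) Smoothing.} Let $I$ be $\{0\}$, or an interval each of whose endpoints lies in $\mathcal B$ or outside $\mathcal B\cup\mathcal E\cup\{0\}$. For each $\epsilon>0$ there is a continuous $f$ with $\|(P_I-f(S))V\|\le\epsilon$ w.h.p. This follows from (P1) and (P3).

\section{Proof of Proposition \ref{prop}}

Let $k\in\{1,2\}$ and $z_j=x_j+i\eta$. Write $W=nS$ and $R_j=((S-x_j)^2+\eta^2)^{1/2}$. Given $S$, let $\mathsf q$ be the law of $U=[u_1,\dots,u_k]$, where $u_j=R_j^{-1}g_j/\|R_j^{-1}g_j\|$ and the $g_j$ are independent standard Gaussian vectors. With respect to the uniform law on the product of spheres, $\mathsf q$ has the angular Gaussian density \cite{Ty87}
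\begin{equation}\label{acg}
\prod_{j\le k}|\det(S-z_j)|\;\|(S-z_j)u_j\|^{-M}.
\end{equation}

\subsection{Every approximate eigenvector is nearly typical}

By Lemma \ref{holder}, $m$ is bounded near $x_j$. Hence $\tr R_j^{-2}\le CM/\eta$ w.h.p., with $C$ independent of $\eta$. The symmetric set $A=\{g:\|R_j^{-1}g\|^2\le2CM/\eta\}$ then has Gaussian measure at least $1/2$.

Let $u$ be any unit vector with $\|(S-x_j)u\|\le\eta$. Put $a=\eta^{-3/4}\sqrt M\,R_ju$, so that $\|a\|^2\le2\sqrt\eta M$. Since $A$ is symmetric, $A+a$ has Gaussian measure at least $\frac12e^{-\|a\|^2/2}$. For $g\in A+a$, the direction of $R_j^{-1}g$ is within $C\eta^{1/4}$ of $u$. Thus w.h.p., for every $U$ as in the proposition,
\begin{equation}\label{mass}
\mathsf q\{U':\|U'-U\|\le C\eta^{1/4}\}\ge2^{-k}e^{-k\sqrt\eta M}.
\end{equation}

\subsection{A comparison inequality}

Let $W'$ be another Wishart matrix. For fixed $U$ of rank $k$, let $\Lambda(U)$ be the density of the law of $W'U$ with respect to that of $WU$, evaluated at $WU$. The norms in (\ref{acg}) depend on $W$ only through $WU$. Fubini's theorem and the normalization of (\ref{acg}) therefore give
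\begin{equation}\label{fub}
\E\Big[\prod_j|\det(S-z_j)|^{-1}\int\Lambda\,d\mathsf q\Big]=\E\prod_j|\det(W'/n-z_j)|^{-1}.
\end{equation}
For fixed $z\in\mathbb C^+$, the map $\sigma\mapsto\log|\sigma^2-z|$ is Lipschitz. By Mirsky's inequality for singular values, each log-determinant in (\ref{fub}) is an $O(1)$-Lipschitz function of the underlying standard Gaussian entries. Its centered exponential moments are thus bounded. Define
\[
\ell(z)=\lim\frac1n\Big(\E\log|\det(W'/n-z)|-\E\log|\det(S-z)|\Big),
\]
which we compute below. Markov's inequality in (\ref{fub}) yields
\begin{equation}\label{markov}
\frac1n\log\int\Lambda\,d\mathsf q\le-\sum_j\ell(z_j)+o_P(1).
\end{equation}

We use two families of comparison laws, indexed by $t=\pm\eta^{1/4}$. In both, $n^{-1}\log\Lambda$ is $C|t|$-Lipschitz near the frames $U$ under consideration. Here we use $\|S\|\le x_+$ and, for $k=2$, the bound $|u_1^\top u_2|\le2\eta/|x_1-x_2|$. Combining (\ref{mass}) and (\ref{markov}), we get w.h.p., for all these $U$ simultaneously,
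\begin{equation}\label{master}
\frac1n\log\Lambda(U)+\sum_j\ell(z_j)\le C\sqrt\eta .
\end{equation}

\subsection{Changing the sample size}

Let $W'$ have covariance $\Sigma$ and $n'=\lfloor(1+t)n\rfloor$ degrees of freedom. Gaussian regression on the $k$ portfolio returns shows that the law of $WU$ given $U^\top WU$ does not depend on the degrees of freedom. So $\Lambda$ is a ratio of $k\times k$ Wishart densities:
\[
\Lambda(U)=\frac{2^{kn/2}\Gamma_k(n/2)}{2^{kn'/2}\Gamma_k(n'/2)}
\left(\frac{\det U^\top WU}{\det U^\top\Sigma U}\right)^{(n'-n)/2}.
\]
By Stirling's formula,
\[
\frac1n\log\Lambda(U)=\frac t2\log\frac{\det U^\top SU}{\det U^\top\Sigma U}+O(t^2)+o(1).
\]

Let $W''$ have about $(1+t')n$ degrees of freedom. Adding one observation $y$ multiplies $\det(W''/n-z)$ by $1+n^{-1}y^\top(W''/n-z)^{-1}y$. By (\ref{iso}) and the fixed-point equation, this factor tends to $(1+t')\zeta_{t'}(z)/z$. Its modulus lies between $\im z/|z|$ and $1+\|y\|^2/(n\im z)$, so its logarithm is uniformly integrable. Summing the increments and using Lemma \ref{holder},
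\[
\ell(z_j)=\int_0^t\log\left|\frac{(1+t')\zeta_{t'}(z_j)}{z_j}\right|dt'
=t\log\frac{|\zeta(x_j)|}{x_j}+O(|t|\eta^{1/12}).
\]
Insert these expressions in (\ref{master}), use both signs of $t$, and divide by $|t|$. This gives the determinantal risk formula
\begin{equation}\label{det}
\frac{\det U^\top\Sigma U}{\det U^\top SU}=\prod_{j\le k}\frac{|\zeta(x_j)|^2}{x_j^2}+O(\eta^{1/12}).
\end{equation}
Since $\det U^\top SU=\prod_jx_j+O(\eta)$, the case $k=1$ is the first claim. The case $k=2$ then gives $(u_1^\top\Sigma u_2)^2=O(\eta^{1/12})$, which is the third.

\subsection{Changing the scale}

Now let $k=1$, and let $W'$ have $n$ degrees of freedom and covariance $\Sigma/(1+t)$. For fixed $u$, the vector $\xi=Wu/\sqrt{u^\top Wu}$ determines $Wu$ and is determined by it. After whitening, it has a $\chi_n$ component along $\Sigma^{1/2}u$ and independent standard Gaussian components in the other directions. Its density is therefore proportional to $(u^\top\xi)_+^{n-1}\exp(-\xi^\top\Omega\xi/2)$. Hence
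\[
\frac1n\log\Lambda(u)=\frac{n+M-1}{2n}\log(1+t)-\frac t2\,\frac{u^\top S\Omega Su}{u^\top Su}.
\]
Since $W'$ has the law of $W/(1+t)$,
\[
\ell(z)=-c\log(1+t)-c\int_0^t\re\big[z\,m((1+t')z)\big]dt'.
\]
For an approximate eigenvector at $x$, the last ratio in $\log\Lambda$ equals $x\,u^\top\Omega u+O(\eta)$. Using both signs of $t$ in (\ref{master}) gives
\[
x\,u^\top\Omega u=1-c-2cx\re m(x)+O(\eta^{1/12}).
\]
This is the second claim.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th1}}

It suffices to work along a subsequence as in (P3), with $\|u\|,\|w\|\le1$. For small $r>0$, let $B_r$ be the open $r$-neighborhood of $\mathcal E$. Let $J_r=\mathcal B\setminus B_r$, with the point $0$ added if $c>1$. W.h.p. $P_{B_r}+P_{J_r}=I$ and $\|\Delta\|\le C$.

For an interval $I$, let $\tilde P_I$ be the projector on $E_I=\ran P_I\cap\ker V^\top$. Then
\begin{equation}\label{split}
P_I-\tilde P_I=P_IV(V^\top P_IV)^{-1}V^\top P_I .
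\end{equation}

\subsection{The bulk and the kernel}

\begin{lemma}\label{bulk}
Given $r$ and $\epsilon$, there is a finite partition of $J_r$ into intervals such that $\tilde P=\sum_I\tilde P_I$ has the following property. For any eligible $u,w$ of norm at most one, w.h.p.
\[
|u^\top\tilde P\Delta w|+|u^\top\tilde P\mu|\le C\epsilon ,
\]
where $C$ does not depend on $r$ or $\epsilon$.
\end{lemma}
\begin{IEEEproof}
Take $\tau$ from (P1). By Proposition \ref{prop} and compactness, we can make the intervals $I\ne\{0\}$ so short that $d$ varies by at most $\epsilon$ on each and, w.h.p.:
\begin{itemize}
\item $\|P_I\Delta P_I\|\le\epsilon$ and $\dim E_I\ge\tau n|I|$;
\item the compression of $\Omega$ to $\ran P_I$ has its spectrum in an interval of length $\varpi=\tau\epsilon^2/2$.
\end{itemize}
Fix such an $I$ and one pair of rules $u,w$. Condition on the data and the seed, so that $u,w$ and $E_I$ are fixed. The conditional law of $O$ has Haar density proportional to
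\[
\exp\Big(-\frac n2\tr\Omega S-\frac{N_\mu}2(\bar y-\mu)^\top\Omega(\bar y-\mu)\Big).
\]
Consider orthogonal maps $R$ that act on $E_I$ and fix its complement. They belong to $\mathcal G$, fix $\bar y$, and commute with $P_I$. The substitution $O\mapsto RO$ preserves the second term in the exponent, and also the spectrum of the compression of $\Omega$. The conditional law of $O$ is unchanged if we replace $O$ by $RO$, with $R$ drawn with density proportional to $\exp(-\frac n2\tr R\Omega R^\top S)$.

Suppose $\tilde P_Iu\ne0$, and let $e=\tilde P_Iu/\|\tilde P_Iu\|$. Any two unit vectors of $E_I$ are exchanged by a reflection $R_0$ of $E_I$. Replacing $R$ by $RR_0$ changes the exponent by
\[
-\frac n2\tr\big[(R_0\Omega R_0-\Omega)R^\top SR\big].
\]
Only the compressions to $\ran P_I$ contribute. There the first factor is traceless, of rank at most two, and of norm at most $\varpi$. The second is within $|I|/2$ of a multiple of the identity. The change is thus at most $n\varpi|I|/2$ in absolute value. It follows that $R^\top e$ has density at most $e^{n\varpi|I|/2}$ with respect to the uniform law on the sphere of $E_I$.

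Put $w'=w-\tilde P_Iw$, which is fixed by $R$. After the substitution, $e^\top\Sigma w'$ becomes $(R^\top e)^\top\Sigma w'$, and $e^\top\mu$ becomes $(R^\top e)^\top\mu$. The norms $\|\tilde P_I\Sigma w'\|$ and $\|\tilde P_I\mu\|$ do not change. A uniform unit vector in dimension $p$ has correlation above $\epsilon$ in absolute value with a given vector with probability at most $2e^{-p\epsilon^2/2}$. Hence, on the event above,
\begin{equation}\label{cap}
|e^\top\Sigma w'|\le\epsilon\|\tilde P_I\Sigma w'\|,\qquad |e^\top\mu|\le\epsilon\|\tilde P_I\mu\|,
\end{equation}
except with probability $4\exp(-\tau n|I|\epsilon^2/4)$.

Since $e\perp w'$, we have $|e^\top d(S)w'|\le\epsilon\|P_Iw\|$. Also, $|e^\top\Delta\tilde P_Iw|\le\epsilon\|P_Iw\|$. Together with (\ref{cap}), these give
\begin{equation}\label{window}
|u^\top\tilde P_I\Delta w|+|u^\top\tilde P_I\mu|\le C\epsilon\|P_Iu\|\big(\|P_Iw\|+\|P_I\Sigma w\|+\|P_I\mu\|\big).
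\end{equation}

For $I=\{0\}$, the map $R$ is exactly Haar distributed and $\dim E_I$ is proportional to $n$, so (\ref{cap}) holds again. By concentration on the sphere, the quadratic form of $\Delta$ at a fixed unit vector of $E_I$ is within $\epsilon$ of $\tr(\tilde P_I\Delta)/\dim E_I$, except with exponentially small probability. This average tends to zero by (P2). Polarization gives (\ref{window}) for the kernel too.

The exceptional probabilities are exponentially small, so we may take a union bound over the intervals and over all pairs in the shortlists. Summing (\ref{window}) with the Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

Now assume (\ref{weak}). By (P4), $V^\top P_Iu\to0$ for each interval of the partition. By (\ref{split}), (P1) and (P2), $(P_{J_r}-\tilde P)u\to0$. Since $\epsilon$ is arbitrary, for each fixed $r$ we obtain
\begin{equation}\label{far}
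u^\top P_{J_r}\Delta w\to0,\qquad u^\top P_{J_r}\mu\to0 .
\end{equation}

The statement about the mean follows at once. We have $u^\top P_{B_r}\bar y\to0$ by (\ref{weak}) and (P4). Independence of $\bar y$ and $S$ given $O$ yields
\[
\E\|P_{B_r}(\bar y-\mu)\|^2\le C\rho(B_r)+o(1),
\]
and $\rho(B_r)\to0$ as $r\to0$. Thus $u^\top\mu\to0$.

\subsection{Edges and outliers}

For $x\in\mathcal E$, put $u_x=P_{(x-r,x+r)}u$. For fixed small $r$, (\ref{weak}) and (P4) give $V^\top u_x\to0$. Let $r=r_M\to0$ so slowly that this and (\ref{far}) remain true. It remains to show that $u_x^\top\Delta w\to0$, where $u_x$ is eligible and
\[
\|(S-x)u_x\|\le r_M\|u_x\|,\qquad V^\top u_x\to0 .
\]
We may restrict attention to the event that $\|u_x\|$ exceeds an arbitrarily small constant.

We first prove that
\begin{equation}\label{cross}
u_x^\top\Delta f(S)V\to0\quad\text{for every continuous }f .
\end{equation}
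Let $s$ be a normalized column of $V$. Fix $x'>\max(x_+,x)+1$ and put $v=(x'-S)^{-1}s$. Then
\[
Sv=x'(I-\beta ss^\top)v,\qquad \beta=\frac1{x's^\top v}.
\]
Because $x's^\top v\ge1+s^\top Ss/x'$, we have $0<\beta\le1-1/C$ w.h.p. By (\ref{isof}), $\beta-\beta_M\to0$ for some $\beta_M\in[0,1-1/C]$ that depends only on $(O,\bar y)$.

Put $A=(I-\beta_Mss^\top)^{1/2}$. Given $(O,\bar y)$, the matrix $S'=A^{-1}SA^{-1}$ is a sample covariance matrix for $\Sigma'=A^{-1}\Sigma A^{-1}$. This covariance satisfies (As2) with the same $H$ and a larger $K$. Using $s^\top u_x\to0$, we find
\[
(S'-x')Av\to0,\qquad (S'-x)Au_x\to0 .
\]
Thus both vectors are approximate eigenvectors of $S'$, at different points. Proposition \ref{prop} gives
\[
u_x^\top\Sigma v=(Au_x)^\top\Sigma'(Av)\to0 .
\]
Also, $u_x^\top d(S)v=d(x)\,u_x^\top s/(x'-x)+o_P(1)\to0$. The functions $(x'-\cdot)^{-1}$ span a dense subspace of $C[0,x_+]$, which proves (\ref{cross}).

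Finally, fix $\epsilon>0$. By Proposition \ref{prop}, there is a fixed $r>0$ such that $|u_x^\top\Delta P_{B_r}w|\le\epsilon$ w.h.p. Here we use the first claim and polarization for the component of $w$ near $x$, and the third claim for the finitely many other components. For this $r$, take the partition of Lemma \ref{bulk}. By (\ref{split}),
\[
P_{J_r}w=\tilde Pw+\sum_IP_IVa_I ,
\]
where the coefficient vectors $a_I$ are bounded w.h.p. by (P1) and (P2). Lemma \ref{bulk}, applied to the pair $(w,u_x)$, gives $|u_x^\top\Delta\tilde Pw|\le C\epsilon$ w.h.p. By (P4) and (\ref{cross}), $u_x^\top\Delta P_IV\to0$ for each $I$. Since $\epsilon$ is arbitrary, $u_x^\top\Delta w\to0$.\hfill$\blacksquare$

\section{Proofs of Theorems \ref{th2} and \ref{th3}}

\subsection{Consistency of the two ingredients}

First, $\|D-d(S)\|\to0$. Indeed, averaging (\ref{iso}) over a basis bounds the mean square of $\hat m(z)+1/\zeta^{(M)}(z)$ by $p'(L)/n$ on $[x_-,x_+]+i/L$, for some polynomial $p'$. Both terms are $L^2$-Lipschitz on this segment. A union bound over a grid of spacing $L^{-3}$ makes the convergence uniform, and Lemma \ref{holder} lets us pass to the real axis. For the kernel, $n^{-1}\sum_{x_j>0}x_j^{-1}\to-1/\zeta(0)$.

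Second, we claim that
\begin{equation}\label{gcv}
\|\tilde F^\top S\tilde F-F^\top\Sigma F\|+\|F^\top\bar y-b-F^\top\mu\|=O_P(L/\sqrt M).
\end{equation}
Let $a,a'$ be columns of $V$, and condition on $(O,\bar y)$. Let $Q=(S+\alpha)^{-1}$ and $Q'=(S+\alpha')^{-1}$ with $\alpha,\alpha'\in[1,2]$, and let $\theta,\theta'$ be the corresponding factors. The quantities
\[
a^\top Q\Sigma Q'a',\qquad a^\top QSQ'a',\qquad \theta,\qquad n^{-1}\tr\Sigma Q
\]
are $O(n^{-1/2})$-Lipschitz in the standard Gaussian entries. Their variances are therefore $O(1/n)$, and it suffices to compare means.

Write $nS$ as a sum of $n$ independent Gaussian outer products. Let $y$ be one of the vectors, and let $Q_-$ be the resolvent with $y$ omitted. The Sherman--Morrison formula gives
\[
y^\top Qa=\vartheta\,y^\top Q_-a,\qquad
\vartheta=\frac1{1+y^\top Q_-y/n}=1-\frac{y^\top Qy}n .
\]
By exchangeability, $\E\vartheta=\E\theta$. By concentration of the quadratic form, $\vartheta=(1+n^{-1}\E\tr\Sigma Q)^{-1}+O(n^{-1/2})$ in mean square. Moreover, $\E\|(Q-Q_-)a\|=O(n^{-1/2})$. Consequently,
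\[
\E[a^\top QSQ'a']=\E[(y^\top Qa)(y^\top Q'a')]
=\E\theta\;\E\theta'\;\E[a^\top Q\Sigma Q'a']+O(n^{-1/2}).
\]
The factors $\theta_l$ are w.h.p. bounded away from zero. Summing the squared errors over the $O(L^2)$ entries proves the first bound in (\ref{gcv}).

For the second, condition on $(O,S)$. Up to errors of order $n^{-1/2}$ in mean square, $V_0^\top Q(\bar y-\mu)$ is zero and $\bar y^\top Q(\bar y-\mu)$ equals $\tr(\Sigma Q)/N_\mu$. We showed above that $n^{-1}\tr\Sigma Q$ equals $\theta^{-1}-1$ to the same order. This proves (\ref{gcv}).

\subsection{Pricing an arbitrary rule}

Let $\Pi=FG$. This matrix is symmetric, and
\[
0\preceq\Pi\preceq I,\qquad \|G\|\le\sqrt L/2,\qquad F^\top(I-\Pi)=G/L .
\]
Since $L^2/\sqrt M\to0$, the preceding estimates give, in norm,
\[
\hat\Sigma=d(S)+\Pi\Delta\Pi+o_P(1),\qquad \hat\mu=\Pi\mu+o_P(1).
\]
Let $w$ be an eligible unit vector, and put $u=(I-\Pi)w$. Then $\|F^\top u\|\le1/(2\sqrt L)$, so $V^\top Q_lu\to0$ for each fixed $l$.

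The functions $(\cdot+\alpha_l)^{-1}$ span a dense subspace of $C[0,x_+]$. Indeed, a signed measure annihilating them has a Stieltjes transform whose zeros accumulate at $-1$, and so it is zero. Thus $u$ satisfies (\ref{weak}), and Theorem \ref{th1} yields
\[
w^\top(\Sigma-\hat\Sigma)w=u^\top\Delta(w+\Pi w)+o_P(1)\to0,\qquad
w^\top(\mu-\hat\mu)=u^\top\mu+o_P(1)\to0 .
\]
Apply this to the worst normalized member of $\mathcal W$, which is eligible. Since $w^\top\Sigma w\ge1/K$, both limits in Theorem \ref{th2} follow.

Taking $w$ to be a bottom eigenvector of $\hat\Sigma$ shows that $\hat\Sigma\succ0$ w.h.p. Next take $w$ to be a unit eigenvector attaining the norm of $\hat\Sigma-\E[\Sigma|Y]$. The event that $\|\hat\Sigma\|$ is below a sufficiently large constant is determined by $Y$ and holds w.h.p. On this event $w^\top(\Sigma-\hat\Sigma)w$ is bounded and tends to zero, so its conditional expectation does too. The same argument applies to the mean. This proves Theorem \ref{th2}.

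\subsection{Optimality}

On a fixed ball, the arguments of $\psi$ are w.h.p. bounded. Theorem \ref{th2} and uniform continuity give $U(w)-\hat U(w)\to0$ for every eligible $w\in\mathcal C$, including $\hat w$. Therefore
\[
U(w)=\hat U(w)+o_P(1)\le\hat U(\hat w)+o_P(1)=U(\hat w)+o_P(1).
\]
For the Sharpe ratio and the logarithm of the variance, the difference $U-\hat U$ does not depend on the scale of $w$. It tends to zero by Theorem \ref{th2}, so no bound on $\mathcal C$ is needed.\hfill$\blacksquare$

\end{document}
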